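# Superquadratic generalized Newton methods based on shifted quadrature rules for piecewise smooth equations and optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Śmietański proved that the midpoint generalized Newton method, which takes two matrices from the B-differential in each step, converges locally and quadratically to a BD-regular zero of a strongly semismooth map. We modify it by a small shift that steers the iterates into a cone on which the map has a Taylor expansion. The new deterministic algorithm uses only values of the map and elements of its B-differential, and it retains the conclusions of his theorem under the same hypotheses. At a BD-regular zero of a piecewise $C^{2,1}$ map, its midpoint variant has local Q-order at least $1+\sqrt2$. Apart from boundedly many iterations, it needs only one value and one matrix per step. For piecewise $C^{3,1}$ maps, a Radau variant has order at least 6 with two values and two matrices. Differentiability at the zero is not required. We also prove that, for maps with three bounded derivatives, no deterministic method alternating one value and one Jacobian has a dimension-independent order above $1+\sqrt2$.

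**Keywords:** unconstrained optimization, generalized Newton method, B-differential, quadrature rules, order of convergence.

**2010 Mathematics Subject Classification:** 49M15, 65H10, 65K10, 90C30.

## 1. Introduction

Let $f:R^n\to R$ have a locally Lipschitz gradient. The stationary points of the $\mathrm{LC}^1$ problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

are the zeros of $F=\nabla f$. Below, $F:R^n\to R^n$ may be any locally Lipschitz map, so reformulations of complementarity problems are covered too. The standard tool for solving $F(x)=0$ is the generalized Newton method [15, 16]

$$x^{(k+1)}=x^{(k)}-(V^{(k)})^{-1}F(x^{(k)}),\qquad V^{(k)}\in\partial_BF(x^{(k)}). \tag{2}$$

Śmietański [19, 20] studied variants derived from quadrature rules, in particular the midpoint method

$$x^{(k+1)}=x^{(k)}-(V_m^{(k)})^{-1}F(x^{(k)}),\qquad V_m^{(k)}\in\partial_BF\Big(x^{(k)}-\tfrac12(V^{(k)})^{-1}F(x^{(k)})\Big). \tag{3}$$

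The main result of [20], Theorem 3.2, states that (3) converges locally and superlinearly to a BD-regular zero under a condition of semismoothness type, called Assumption A. The convergence is quadratic if this condition holds with degree 1. These are also the rates of (2), which needs half as many matrices. Example 1 below shows that (3) can be exactly quadratic even for a piecewise polynomial map.

We raise the order and lower the cost at the same time. The table compares the methods at a BD-regular zero. For the two new variants, the counts hold for all but boundedly many iterations.

| Method | Assumption on $F$ | Values | Matrices and factorizations | Proved order |
|---|---|---|---|---|
| (2) | A with degree 1 | 1 | 1 | 2 |
| (3) | A with degree 1 | 1 | 2 | 2 |
| Variant M | piecewise $C^{2,1}$ | 1 | 1 | $1+\sqrt2$ |
| Variant R | piecewise $C^{3,1}$ | 2 | 2 | $6$ |

Two steps of (2) have order 4, so both variants improve on (2) at equal cost. Under Assumption A alone they keep the rates of (3). Piecewise smoothness can be replaced by the existence of a single *regular direction* (Definition 2.1), which also covers a class of equations with the projection onto the semidefinite cone. The algorithm does not need to know this direction.

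For smooth $F$ and without shifts, the underlying formulas are known. Variant M is then the method of King [11] and Werner [21]. Variant R is the composition of Jarratt's method [10] with a Newton-like step due to Cordero, Hueso, Martínez and Torregrosa [5]. The analyses of these methods need higher derivatives in a full neighborhood of the zero. Our contribution is to obtain the same orders at a nondifferentiable zero, with no additional evaluations in the limit, and to prove a lower bound matching Variant M.

Several related ideas should be credited.

- If the smooth pieces of $F$ are available separately, one can work with an active piece, as in Kojima and Shindo [12]. Here we have access only to $F$ and $\partial_BF$.
- Corrections that move Newton iterates to favorable points are used in [6, 8] to obtain superlinear or quadratic convergence under weakened regularity assumptions.
- Starlike domains of convergence appear in the theory of singular equations, see [14]. Interior-point methods attain high orders on degenerate linear complementarity problems [17].
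- Old generalized Hessians are reused in [1], where superlinear convergence is proved under conditions of Dennis–Moré type.
- Bounds on attainable orders are given in [2] for scalar equations and in [3] for cycles of function and Jacobian evaluations. Our lower bound uses the resisting oracle technique [13].

We know of no published method that attains an order above 2 with the information and the cost of (2) at a nondifferentiable zero of a general piecewise smooth map.

Section 2 collects the definitions and introduces regular directions. Section 3 contains the algorithm, the convergence theorem and the lower bound. Examples and conclusions follow in Section 4.

## 2. Preliminaries

Norms are Euclidean, $S(x,r)$ is the open ball with center $x$ and radius $r$, and $JF$ is the Jacobian. The class $C^{\nu,1}$ consists of maps with locally Lipschitz derivatives of order $\nu$.

The *B-differential* $\partial_BF(x)$ is the set of limits of $JF(x_i)$ along points of differentiability $x_i\to x$. Its graph is closed, and its convex hull is the Clarke Jacobian $\partial F(x)$. The map $F$ is *BD-regular* at $x^*$ if every element of $\partial_BF(x^*)$ is nonsingular.

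From now on $F(x^*)=0$. Put

$$\omega(r)=\sup\left\{\frac{\|F(x)-V(x-x^*)\|}{\|x-x^*\|}:\ 0<\|x-x^*\|\le r,\ V\in\partial_BF(x)\right\}.$$

By convexity, the supremum is unchanged if $V$ ranges over $\partial F(x)$.

**Assumption A** ([20])**.** *The map $F$ satisfies A at $x^*$ if $\omega(r)\to0$ as $r\to0$. It satisfies A with degree $p\in(0,1]$ if $\omega(r)=O(r^p)$.*

Semismoothness implies A, and strong semismoothness implies A with degree 1.

Suppose that $F$ is BD-regular and satisfies A at $x^*$. By [15, Lemma 2.6], there are $\delta,L,\Gamma>0$ such that $F$ is $L$-Lipschitz on $S(x^*,\delta)$ and $\|V^{-1}\|\le\Gamma$ for all $x\in S(x^*,\delta)$ and $V\in\partial_BF(x)$. Decrease $\delta$ so that $\Gamma\omega(\delta)\le\frac12$. Then $\|x-x^*\|\le\Gamma\|F(x)\|+\frac12\|x-x^*\|$ on this ball. With $\kappa=\max\{1,L,2\Gamma\}$ we obtain

$$\kappa^{-1}\|x-x^*\|\le\|F(x)\|\le\kappa\|x-x^*\|,\qquad x\in S(x^*,\delta). \tag{4}$$

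For a unit vector $v$ and $0<\theta<1$, define the convex cone

$$K(v,\theta)=\{h:\ \|h-tv\|\le\theta t\ \text{ for some }t>0\}.$$

It does not contain the origin.

**Definition 2.1.** *A unit vector $v$ is a regular direction of order $\nu\in\{2,3\}$ if there are $\theta\in(0,\frac12]$, $\delta_1>0$, $M>0$ and a polynomial map $T$ of degree at most $\nu$ such that*

$$\|F(x^*+h)-T(h)\|\le M\|h\|^{\nu+1},\qquad \|V-JT(h)\|\le M\|h\|^{\nu} \tag{5}$$

*for all $h\in K(v,\theta)\cap S(0,\delta_1)$ and $V\in\partial_BF(x^*+h)$.*

Letting $h\to0$ in (5) gives $T(0)=0$ and $JT(0)\in\partial_BF(x^*)$.

We call $F$ *piecewise $C^{\nu,1}$* near $x^*$ if it is continuous there and $F(x)\in\{F_1(x),\dots,F_N(x)\}$ for finitely many $C^{\nu,1}$ maps $F_i$. Such a map is locally Lipschitz. Moreover, each $V\in\partial_BF(x)$ equals $JF_i(x)$ for some *active* piece, that is, one with $F_i(x)=F(x)$; see [7, Section 4.6].

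**Proposition 2.2.** *In each of the following cases, $F$ satisfies A with degree 1 and has a regular direction of order $\nu$.*

*(a) $F$ is piecewise $C^{\nu,1}$ near $x^*$.*

*(b) $F(x)=\Psi(x,\Pi(g(x)))$, where $\Psi$ and $g$ are $C^{\nu,1}$, $g$ takes values in symmetric matrices, and $\Pi$ is the projection onto the positive semidefinite cone. In addition, $g'(x^*)v$ is positive definite on $\ker g(x^*)$ for some unit vector $v$. The last condition holds, for instance, if $g'(x^*)$ is surjective.*

*Proof.* (a) Pieces with $F_i(x^*)\ne0$ are inactive near $x^*$ and may be discarded. The remaining ones satisfy $F_i(x)-JF_i(x)(x-x^*)=O(\|x-x^*\|^2)$, which gives A with degree 1.

Let $T_i$ be the Taylor polynomial of degree $\nu$ of $h\mapsto F_i(x^*+h)$. If $T_i\ne T_j$, let $H_{ij}$ be the nonzero homogeneous part of $T_i-T_j$ of lowest degree $l\le\nu$. Then

$$F_i(x^*+h)-F_j(x^*+h)=H_{ij}(h)+O(\|h\|^{l+1}).$$

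Choose a unit vector $v$ at which none of the finitely many $H_{ij}$ vanishes. For small $\theta$ and $\delta_1$, none of these differences vanishes on $K=K(v,\theta)\cap S(0,\delta_1)$. So at each point of $K$ all active pieces have the same Taylor polynomial.

The subsets of $K$ belonging to the different polynomials are disjoint, relatively closed and finite in number. Since $K$ is connected, only one polynomial $T$ occurs. Taylor's formula for the active pieces gives (5).

(b) The projection $\Pi$ is strongly semismooth [18], and this property is preserved under composition [9]. Hence A holds with degree 1.

Let $\varphi(t)=t$ near the nonnegative eigenvalues of $g(x^*)$ and $\varphi(t)=0$ near the negative ones. By Cauchy's integral formula, the matrix function $\varphi(X)$ is analytic near $g(x^*)$. It equals $\Pi(X)$ whenever the eigenvalues of $X$ close to zero are nonnegative.

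Let the orthonormal columns of $P$ span $\ker g(x^*)$. The eigenvalues of $g(x^*+h)$ close to zero agree with those of $P^T(g'(x^*)h)P$ up to $O(\|h\|^2)$. For small $\theta$ they are therefore positive at all small $h\in K(v,2\theta)$. At these points $F(x^*+h)$ coincides with the $C^{\nu,1}$ map $\Psi(x^*+h,\varphi(g(x^*+h)))$. Taylor's formula gives (5) on $K(v,\theta)$. □

## 3. Shifted quadrature-based generalized Newton methods

A high-order step leaves an error pointing in an uncontrolled direction, so the next evaluations may involve different pieces of $F$. We add to the step a multiple of a fixed vector that dominates this error but has the same order. Subsequent evaluation points then stay in a narrow cone with vertex $x^*$. The vector and the size of the shift are found by trial, with (3) as a safeguard.

**Algorithm.** Choose $x^{(0)}$, unit vectors $u_0,u_1,\dots$, and one of the Variants M and R. Put $q=1+\sqrt2$ for M and $q=6$ for R, and set $j=0$. Iteration $k$ is called a *restart* if $k=0$ or if the trial point of iteration $k-1$ was rejected.

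*Step 1.* Put $\eta_k=\|F(x^{(k)})\|$ and stop if $\eta_k=0$. Put $\lambda=2^j$ and $u=u_j$. In a restart let $y=x^{(k)}+\lambda\eta_ku$. Otherwise let $y=x^{(k)}$.

*Step 2, Variant M (midpoint rule).* In a restart take $W\in\partial_BF(y)$. Otherwise let $W$ be the matrix $V$ of the preceding iteration. Compute

$$V\in\partial_BF\big(y-\tfrac12W^{-1}F(y)\big),\qquad \hat w=y-V^{-1}F(y). \tag{6}$$

*Step 2, Variant R (Radau rule).* Take $W\in\partial_BF(y)$ and compute

$$\begin{gathered}d=W^{-1}F(y),\qquad V\in\partial_BF\big(y-\tfrac23d\big),\qquad \bar V=\tfrac14W+\tfrac34V,\qquad G=\tfrac32V-\tfrac12W,\\ z=y-G^{-1}\bar Vd+\lambda\|F(y)\|^4u,\qquad \hat w=z-G^{-1}F(z).\end{gathered} \tag{7}$$

*Step 3.* Form the trial point $w=\hat w+\lambda^2\|F(y)\|^qu$. Accept it, setting $x^{(k+1)}=w$, if all inverses in Step 2 exist and

$$\|w-x^{(k)}\|\le\eta_k^{1/2},\qquad \|F(w)\|\le\min\{\eta_k^2,\ \lambda^9\eta_k^q\}. \tag{8}$$

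*Step 4.* Otherwise reject it, compute $x^{(k+1)}$ by (3), and increase $j$ by 1.

Consider an accepted iteration that is not a restart. The value $F(y)$ is already known. Variant M evaluates only $V$ and $F(w)$, and factorizes only $V$. Variant R evaluates $W$, $V$, $F(z)$ and $F(w)$, and factorizes $W$ and $G$.

We need two lemmas. The first concerns the safeguard. The proof in [20] applies Assumption A with a matrix taken at the midpoint rather than at the iterate, so we include a complete argument.

**Lemma 3.1.** *Let $F$ be BD-regular and satisfy A at $x^*$, and let $0<r=\|x-x^*\|<\delta$. Then the point $x^+$ obtained from $x$ by (3) is well defined, and*

$$\|x^+-x^*\|\le\Gamma(2L\Gamma+3)\,\omega(r)\,r.$$

*Proof.* Put $e=x-x^*$ and $g(t)=F(x^*+te)$. The function $g$ is Lipschitz. By the mean value theorem and the upper semicontinuity of $\partial F$ (see [4, Section 2.6]), we have $g'(t)\in\partial F(x^*+te)e$ wherever $g'(t)$ exists. Hence $\|tg'(t)-g(t)\|\le\omega(r)tr$ for almost all $t\in(0,1)$. Integrating the derivative of $g(t)/t$ over $[\frac12,1]$ gives

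$$\|F(x)-2F(x^*+e/2)\|\le\omega(r)r. \tag{9}$$

Let $V\in\partial_BF(x)$ and $\zeta=e-V^{-1}F(x)$. Then $\|\zeta\|\le\Gamma\omega(r)r\le r/2$. The midpoint $m=x^*+(e+\zeta)/2$ thus satisfies $\|m-x^*\|\le r$. For $V_m\in\partial_BF(m)$ we have

$$\begin{aligned}V_me-F(x)={}&2[V_m(m-x^*)-F(m)]+2[F(m)-F(x^*+e/2)]\\&+[2F(x^*+e/2)-F(x)]-V_m\zeta.\end{aligned}$$

The four terms have norms at most $2\omega(r)r$, $L\|\zeta\|$, $\omega(r)r$ and $L\|\zeta\|$, respectively. Since $x^+-x^*=V_m^{-1}(V_me-F(x))$, the estimate follows. □

**Lemma 3.2.** *Let $F$ be BD-regular and satisfy A at $x^*$. Let $v$ be a regular direction, of order 2 for Variant M and of order 3 for Variant R. There is $\Lambda\ge1$ with the following property. If iteration $k$ is a restart and*

$$x^{(k)}\in S(x^*,\delta),\qquad \lambda\ge\Lambda,\qquad \|u-v\|\le\theta/4,\qquad \lambda^{22}\eta_k\le1,$$

*then its trial point and all later ones are accepted. The number $\Lambda$ depends only on $\kappa,\Gamma,\delta,\theta,\delta_1,M$ and on bounds for the derivatives of $T$ at $0$.*

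*Proof.* The constants in $O(\cdot)$ depend only on the listed quantities, and in particular not on $\lambda$. We increase $\Lambda$ finitely many times. Put $A=JT(0)$ and $B=D^2T(0)$. Since $\|A^{-1}\|\le\Gamma$, every matrix close enough to $A$ has an inverse of norm at most $2\Gamma$.

We use two consequences of the triangle inequality. For $\sigma>0$,

$$\|e\|\le\theta\sigma/4\ \Longrightarrow\ e+\sigma u\in K(v,\theta/2)\ \text{ and }\ \sigma/2\le\|e+\sigma u\|\le2\sigma. \tag{10}$$

Also,

$$h\in K(v,\theta/2),\ \ \|\zeta\|\le\theta\|h\|/4\ \Longrightarrow\ h+\zeta\in K(v,\theta). \tag{11}$$

Let $x$ be the current iterate, and put $\eta=\|F(x)\|$, $h=y-x^*$ and $r=\|h\|$. We show that the following conditions imply acceptance and are inherited by the next iteration:

$$\begin{gathered}x\in S(x^*,\delta),\qquad \lambda^{22}\eta\le1,\qquad h\in K(v,\theta/2),\qquad r\le2\lambda\eta,\\ \|W-A\|\le r^{q-2}\quad\text{(in Variant M only).}\end{gathered} \tag{12}$$

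They imply $r\le2\lambda^{-21}$, so $r$ is as small as we need.

*The restart.* By (4), $\|x-x^*\|\le\kappa\eta\le\theta\lambda\eta/4$. So (10) with $\sigma=\lambda\eta$ gives the conditions on $h$ and $r$. By (5), $W-A=O(r)$. In Variant M we have $q-2<1$, and the last condition follows. Thus (12) holds at iteration $k$.

*Step 2 in Variant M.* Here $T(h)=Ah+\frac12B[h,h]$. By (5) and (12),

$$\zeta:=h-W^{-1}F(y)=W^{-1}\big((W-A)h+O(r^2)\big)=O(r^{q-1}).$$

The matrix $V$ is taken at $x^*+(h+\zeta)/2$. By (11), the estimates (5) apply at this point, so

$$V=A+\tfrac12B[h+\zeta,\cdot]+O(r^2),\qquad Vh-F(y)=\tfrac12B[\zeta,h]+O(r^3)=O(r^q).$$

Consequently,

$$V-A=O(r),\qquad \hat w-x^*=V^{-1}(Vh-F(y))=O(r^q). \tag{13}$$

*Step 2 in Variant R.* Now $W=JT(h)+O(r^3)$, and therefore $\zeta:=h-d=O(r^2)$. The matrix $V$ is taken at $x^*+(h+2\zeta)/3$, where (5) applies by (11). Hence

$$G=\tfrac32\big(A+\tfrac13B[h,\cdot]\big)-\tfrac12\big(A+B[h,\cdot]\big)+O(r^2)=A+O(r^2).$$

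The Radau rule on $[0,1]$, with nodes $0,\frac23$ and weights $\frac14,\frac34$, is exact for quadratic polynomials. Thus

$$T(h)-T(\zeta)=\int_0^1JT(h-td)d\,dt=\bar Vd+O(r^4).$$

Since $T(h)=Wd+O(r^4)$ and $W-\bar V=\bar V-G$, we get

$$(\bar V-G)d=T(\zeta)+O(r^4)=G\zeta+O(r^4).$$

It follows that

$$h-G^{-1}\bar Vd=\zeta-G^{-1}(\bar V-G)d=O(r^4).$$

Apply (10) with $\sigma=\lambda\|F(y)\|^4\ge\lambda\kappa^{-4}r^4$. It shows that $z-x^*\in K(v,\theta/2)$ and $z-x^*=O(\lambda r^4)$. As $\lambda r^2\le1$, the estimates (5) at $z$ give

$$\hat w-x^*=G^{-1}\big[(G-A)(z-x^*)+O(\|z-x^*\|^2)\big]=O(\lambda r^6). \tag{14}$$

*Acceptance.* In both variants $\hat w-x^*=O(\lambda r^q)$. Put $\sigma=\lambda^2\|F(y)\|^q$. By (4) and (12), and since $q\le6$,

$$\lambda^2\kappa^{-q}r^q\le\sigma\le\lambda^2(2\kappa\lambda\eta)^q=O(\lambda^8\eta^q). \tag{15}$$

For large $\Lambda$, the first inequality allows us to apply (10). So $h^+=w-x^*$ lies in $K(v,\theta/2)$, and $r^+=\|h^+\|$ satisfies $\sigma/2\le r^+\le2\sigma$. In particular $w\in S(x^*,\delta)$, and

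$$\|F(w)\|\le2\kappa\sigma\le\lambda^9\eta^q\le\eta^2.$$

The last inequality holds because $\eta\le\lambda^{-22}$ and $22(q-2)>9$. Furthermore, $\|w-x\|\le\kappa(\eta^2+\eta)\le\eta^{1/2}$. Thus (8) holds.

*The next iteration.* It has $x=y=w$ and the same $\lambda$ and $u$. Its residual $\eta^+=\|F(w)\|$ satisfies $\eta^+\le\eta$ and $r^+\le\kappa\eta^+\le2\lambda\eta^+$. In Variant M the new matrix $W$ is $V$, and $1/q=q-2$. By (13) and (15),

$$\|V-A\|=O(r)=O\big(\lambda^{-2/q}(r^+)^{1/q}\big)\le(r^+)^{q-2}$$

for large $\Lambda$. So (12) holds again, and induction completes the proof. □

**Theorem 3.3.** *Suppose that $F(x^*)=0$, $F$ is BD-regular at $x^*$ and $F$ satisfies A at $x^*$. There is a neighborhood of $x^*$ such that, for every starting point in it and every choice of matrices from the B-differentials, both variants have the following properties.*

*(i) The algorithm is well defined. It either stops at $x^*$ or converges Q-superlinearly to $x^*$, with $\|F(x^{(k+1)})\|/\|F(x^{(k)})\|\to0$. If A holds with degree $p$, the Q-order is at least $1+p$.*

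*(ii) Suppose in addition that some cluster point of $(u_j)$ is a regular direction, of order 2 for Variant M or of order 3 for Variant R. Then there are constants $j_*$ and $C$, independent of the starting point and of the chosen matrices, such that at most $j_*$ trial points are rejected and every accepted step satisfies*

$$\|x^{(k+1)}-x^*\|\le C\|x^{(k)}-x^*\|^q. \tag{16}$$

*Apart from at most $2j_*+1$ iterations, Variant M therefore has order at least $1+\sqrt2$ with one value, one matrix and one factorization per iteration. Variant R has order at least $6$ with two of each.*

*(iii) Let $(u_j)$ be an enumeration of the nonzero integer vectors, each normalized to unit length. Then (ii) applies to every BD-regular zero of every map in Proposition 2.2, with $\nu=2$ for Variant M and $\nu=3$ for Variant R.*

*Proof.* (i) Put $r_k=\|x^{(k)}-x^*\|$ and suppose that $r_k+(\kappa r_k)^{1/2}<\delta$. If the trial point is accepted, the first condition in (8) places it in $S(x^*,\delta)$. The second condition and (4) then give $r_{k+1}\le\kappa^3r_k^2$. If it is rejected, Lemma 3.1 applies. In either case

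$$r_{k+1}\le c_0\big(\omega(r_k)+r_k\big)r_k,\qquad c_0=\max\{\kappa^3,\ \Gamma(2L\Gamma+3)\}. \tag{17}$$

Choose $\delta_0>0$ such that

$$\delta_0+(\kappa\delta_0)^{1/2}<\delta,\qquad \kappa\delta_0\le1,\qquad c_0(\omega(\delta_0)+\delta_0)\le2^{-22}.$$

If $r_0<\delta_0$, induction gives $r_k\le2^{-22k}r_0$. The statements about the iterates follow from (17). Those about the residuals follow from (4).

(ii) Let $v$ be the regular direction. Choose $j_*$ with $2^{j_*}\ge\Lambda$ and $\|u_{j_*}-v\|\le\theta/4$. In iteration $k$ we have $j\le k$, so

$$\lambda^{22}\eta_k\le2^{22k}\kappa r_k\le\kappa r_0\le1.$$

If the counter $j$ reaches $j_*$, the first iteration with this value is a restart satisfying the hypotheses of Lemma 3.2. No further rejection occurs. Hence $j\le j_*$ throughout.

For an accepted step, (8) and (4) now give (16) with $C=2^{9j_*}\kappa^{1+q}$. There are at most $j_*$ rejections and $j_*+1$ restarts. All other iterations have the stated cost.

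(iii) Every unit vector is a cluster point of this sequence, so Proposition 2.2 supplies the hypotheses of (i) and (ii). □

Part (i) retains all conclusions of [20, Theorem 3.2] under its hypotheses. Estimate (17) remains true if every trial point is discarded, so the proof covers method (3) itself.

We now show that the order of Variant M is sharp. Let $\mathcal F_n$ be the class of maps $F(x)=x-\Phi(x)$ on $R^n$ such that $\Phi\in C^\infty$ and $\|D^i\Phi(x)\|\le\frac12$ for all $x$ and $i=1,2,3$. Each such map has exactly one zero $x^*$.

**Remark 3.4.** *On $\mathcal F_n$ we may take $L=\frac32$, $\Gamma=2$, $\delta=1$ and $\omega(r)\le r/4$. Every unit vector is a regular direction of order 2, with $\theta=\frac12$, $\delta_1=M=1$ and $\|D^2T\|\le\frac12$. So $\Lambda$ is an absolute constant, and in the proof above we may take $j_*=\lceil\log_2\Lambda\rceil$ and $v=u_{j_*}$. For Variant M on this class, $\delta_0$, $j_*$ and $C$ are therefore independent of $n$ and $F$.*

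An *alternating method* is a deterministic procedure that works in rounds $k=1,2,\dots$. In round $k$ it chooses a point $p_k$ and receives $F(p_k)$. It then chooses a point $m_k$, receives $JF(m_k)$, and outputs $x^{(k)}$. Each choice may depend arbitrarily on all earlier answers. Method (2) is of this type. So is Variant M, once its boundedly many additional evaluations are padded with dummy queries.

**Theorem 3.5.** *Let $\rho=1+\sqrt2$. There is an absolute constant $c$ with the following property. For all $N\ge1$, $n\ge4N+4$ and $0<\varepsilon\le\frac12$, and every alternating method on $R^n$, there is $F\in\mathcal F_n$ such that $\|x^*\|\le\varepsilon$ and*

$$\|x^{(k)}-x^*\|\ge\varepsilon^{c\rho^k},\qquad k=1,\dots,N.$$

*Proof.* We identify vectors with the linear forms they define. Fix a smooth function $\chi$ equal to 1 on $[-2,2]$ and to 0 outside $(-4,4)$. Put $\psi(\xi)=\xi\chi(\xi)$.

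*The construction.* Start with the constant map $\Phi=\frac\varepsilon4(\ell+s)$, where $\ell,s$ are orthonormal and $s\perp p_1$. Let $E$ be their span.

In round $k$ we add to $\Phi$ two terms of the form $\gamma_k\phi(x)t$. Here $t$ is a unit vector orthogonal to $E$, and it is then adjoined to $E$. The scalar function $\phi$ depends only on the projection of $x$ onto the previous space $E$. It vanishes at 0, and its first three derivatives are bounded by an absolute constant $C_0\ge1$.

Take $\gamma_k=2^{-k}/(4C_0)$. Then all the resulting maps lie in $\mathcal F_n$, and their zeros satisfy $\|x^*\|\le2\|\Phi(0)\|\le\varepsilon$. Adding a term changes the current zero $x^*$ by $\gamma_k\phi(x^*)t$ and leaves its earlier coordinates unchanged.

At the beginning of round $k$ we will have orthonormal $\ell,s\in E$ with

$$\ell(m_j)=s(m_j)=0\ \ (j<k),\qquad s(p_j)=0\ \ (j\le k),\qquad 0<a\le b\le\tfrac12, \tag{18}$$

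where $a=s(x^*)$ and $b=\ell(x^*)$. For $k=1$ this holds with $a=b=\varepsilon/4$. Write $\gamma=\gamma_k$.

Answer the query $p_k$ with the current map, and let the method choose $m_k$. Take a unit vector $t$ orthogonal to $E$ and to all $p_j,m_j$ with $j\le k$. Add the term $\gamma\psi(s)\psi(\ell)t$. By (18), this changes no earlier answer. Now $t(x^*)=\gamma ab$.

Answer the query $m_k$, and let the method choose $x^{(k)}$ and $p_{k+1}$. Take a unit vector $s^+$ orthogonal to $E$, to $x^{(k)}$, to $p_1,\dots,p_{k+1}$ and to $m_1,\dots,m_k$. These are at most $4k+3<n$ conditions. We add $\gamma\phi s^+$, where $\phi$ will satisfy

$$\phi(p_j)=0,\qquad\nabla\phi(m_j)=0\qquad(j\le k). \tag{19}$$

Again no earlier answer changes. We also choose a unit form $\ell^+$, orthogonal to $s^+$, that vanishes at $m_1,\dots,m_k$. Put

$$\mu=\ell(m_k),\qquad\tau=s(m_k),\qquad a^+=s^+(x^*)=\gamma\phi(x^*),\qquad b^+=\ell^+(x^*).$$

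*Case 1: $|\mu-b|\ge b/8$.* Take

$$\phi=b^3\psi(s/b)\,\chi\big(32(\ell-b)/b\big),\qquad \ell^+=t.$$

The last factor and its gradient vanish at every $m_j$, and $\psi(s/b)$ vanishes at every $p_j$. So (19) holds. The derivatives of order $i$ are $O(b^{3-i})$. We obtain $a^+=\gamma ab^2$ and $b^+=\gamma ab$.

*Case 2: $|\mu-b|<b/8$ and $|\tau-a|<a/4$.* Take

$$\phi=\min\{1,b^2/a\}\Big[2\tau b\,\psi(s/b)\,\chi\big(8(\ell-b)/b\big)-\psi(s)^2\Big],\qquad \ell^+=t.$$

Near $m_k$ and at $x^*$, the bracket equals $2\tau s-s^2$, whose gradient vanishes where $s=\tau$. The other conditions in (19) follow from (18). After multiplication by the prefactor, the first term has derivatives of order $i$ of size $O(b^{3-i})$, and the second has bounded derivatives. Since $a/2<2\tau-a<3a/2$, we get

$$\tfrac12\gamma a\min\{a,b^2\}\le a^+\le\tfrac32\gamma ab^2,\qquad b^+=\gamma ab.$$

*Case 3: $|\mu-b|<b/8$ and $\Delta:=|\tau-a|\ge a/4$.* Take

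$$\ell^+=\pm\frac{\mu s-\tau\ell}{\sqrt{\mu^2+\tau^2}},\qquad\phi=\psi(t)\psi(\ell^+),$$

with the sign that makes $b^+\ge0$. Both $t$ and $\ell^+$ vanish at all $m_j$, and $t$ vanishes at all $p_j$, for $j\le k$. So (19) holds. Moreover,

$$|\mu a-\tau b|\ge b\Delta-ab/8\ge b\Delta/2,\qquad \sqrt{\mu^2+\tau^2}\le\tfrac{17}8b+\Delta.$$

Therefore

$$b^+\ge\frac{4b\Delta}{17b+8\Delta}\ge\frac{ab}{17b+2a}\ge\frac a{19},\qquad a^+=\gamma^2ab\,b^+\ge\frac{\gamma^2a^2b}{19}.$$

In all three cases $0<a^+\le b^+\le\|x^*\|\le\frac12$. Thus (18) holds in the next round with $\ell^+$ and $s^+$. The final map reproduces all the answers. Since $s^+(x^{(k)})=0$, its zero satisfies $\|x^{(k)}-x^*\|\ge a^+$.

*The recurrence.* Put $\alpha=\ln(1/a)$, $\beta=\ln(1/b)$ and $g_k=\ln(19/\gamma_k^2)=O(k)$. By the three cases, $(\alpha^+-g_k,\beta^+-g_k)$ is bounded componentwise by one of

$$X_1=(2\alpha+\beta,\ \alpha),\qquad X_2=(2\alpha,\ \alpha+\beta),\qquad X_3=(\alpha+2\beta,\ \alpha+\beta).$$

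Define

$$Q_1(\alpha,\beta)=\rho\alpha+\beta,\qquad Q_2(\alpha,\beta)=\rho(\alpha/\sqrt2+\beta),\qquad Q=\max\{Q_1,Q_2\}.$$

Use $\rho^2=2\rho+1$ and $\rho+1=\sqrt2\rho$. With $Q_1,Q_2$ on the right evaluated at $(\alpha,\beta)$, we have

$$\begin{aligned}Q_1(X_1)&=\rho Q_1,&Q_2(X_1)&=\rho(\rho\alpha+\beta/\sqrt2)\le\rho Q_1,\\ Q_1(X_2)&=\rho^2\alpha+\beta\le\rho Q_1,&Q_2(X_2)&=\rho Q_1,\\ Q_1(X_3)&=\sqrt2\rho\alpha+\rho^2\beta\le\rho Q_2,\qquad&Q_2(X_3)&=\rho Q_2.\end{aligned}$$

The function $Q$ is monotone, subadditive and positively homogeneous, and $Q(1,1)<5$. Hence $Q(\alpha^+,\beta^+)\le\rho Q(\alpha,\beta)+5g_k$. After round $k$ we obtain

$$\alpha^+\le Q(\alpha^+,\beta^+)\le5\rho^k\Big(\ln\frac4\varepsilon+\sum_{i\ge1}g_i\rho^{-i}\Big)\le c\rho^k\ln\frac1\varepsilon,$$

which proves the theorem. □

By Remark 3.4 and Theorem 3.5, the best dimension-independent order of deterministic alternating methods on $\mathcal F_n$ is exactly $1+\sqrt2$. Variant M attains this order on piecewise $C^{2,1}$ maps as well. Variant R achieves the larger value $\sqrt6$ per pair of evaluations. This is consistent with Theorem 3.5, because Variant R needs a bound on one more derivative than $\mathcal F_n$ provides.

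## 4. Examples and conclusions

The examples are analytical, and no floating-point tests are reported. We write $t_+=\max\{t,0\}$.

**Example 1.** On $R^4$ let

$$F(x)=\big(x_1+(x_4-x_3^2)_+,\ \ x_2+x_1^2,\ \ x_3+(x_2-x_1^2)_+,\ \ x_4+x_3^2\big).$$

This map is piecewise polynomial. Every element of $\partial_BF(0)$ has the form $I+Z$ with $Z^2=0$, so $F$ is BD-regular at $x^*=0$.

Apply (3) at $x=(a,0,0,0)$ with $a\neq0$. Then $F(x)=(a,a^2,0,0)$, and the midpoint is $(a/2,a^2/2,0,0)$ for every choice of the first matrix. At the midpoint $x_2-x_1^2>0$, so

$$V_m=\begin{pmatrix}1&0&0&\epsilon\\a&1&0&0\\-a&1&1&0\\0&0&0&1\end{pmatrix},\qquad\epsilon\in\{0,1\}.$$

Hence $V_m^{-1}F(x)=(a,0,a^2,0)$, and the next iterate is $(0,0,-a^2,0)$. The map $F$ commutes with the exchange of $(x_1,x_2)$ and $(x_3,x_4)$. Therefore $\|x^{(k+1)}\|=\|x^{(k)}\|^2$ for all $k$.

So the order 2 in [20, Theorem 3.2] cannot be raised without changing the method, even for piecewise polynomial maps. For the same map, Theorem 3.3 gives orders at least $1+\sqrt2$ and $6$.

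**Example 2.** In [20], the problem of minimizing $h(x)$ subject to $g_i(x)\le0$, $i=1,\dots,m$, is reduced to (1) by a function of Di Pillo–Grippo type,

$$f(x,\mu)=h(x)+\sum_{i=1}^m\frac{(\mu_i+Cg_i(x))_+^2-\mu_i^2}{2C}+C\Big\|P\Big[\nabla h(x)+\sum_{i=1}^m\mu_i\nabla g_i(x)\Big]\Big\|^2,$$

with a constant matrix $P$ and a parameter $C>0$. If $h$ and the $g_i$ are $C^\infty$, as in both test problems of [20], then $\nabla f$ is a continuous selection of at most $2^m$ smooth maps. Theorem 3.3(iii) applies at every BD-regular stationary point. This includes points where $\mu_i+Cg_i(x)=0$, at which $f$ need not be twice differentiable.

In summary, at a BD-regular zero of a sufficiently smooth piecewise map, shifted quadrature rules recover the orders $1+\sqrt2$ and $6$ of their smooth counterparts, with the same number of evaluations per step in the limit.

The results are local and asymptotic. The exponents of $\lambda$ were chosen to simplify the proof and have not been tuned. The bound $j_*$ can be large when the cone in Definition 2.1 is narrow, although one may take $u_j\equiv v$ if a regular direction $v$ is known. Without a regular direction only Theorem 3.3(i) is claimed, and a rejected iteration costs a bounded multiple of a step of (3). Theorem 3.5 concerns deterministic methods for general equations, in dimensions that grow with the number of rounds. It makes no claim about a fixed dimension or about gradient maps alone.
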